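# Can a Housing Market Escape Full Reliance on Machine Learning Prices? Almost Sure Lock-In and Its Sharp Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning (ML) price anchors the sales against which its accuracy is later measured, so reported accuracy and reliance on the price feed each other. Malik and Manzoor (2023) give a condition under which full reliance is the only equilibrium of this loop: the algorithm must be accurate enough to begin with. We study the random process generated by their primitives and remove the condition. For all positive variances, all market sizes and all initial states, reliance converges to one almost surely, and it does so doubly exponentially after a lock-in time of finite mean. The ML price then freezes, its true mean squared error grows linearly, and every risk-averse seller is eventually worse off than without ML.

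We also determine how long partial reliance survives. The answer depends on the ratio $c$ of within-cluster price variance to the variance of private valuations. Consider $Q$ clusters with $n$ sales each. If $c<4$, the expected lock-in time is bounded in $n$. If $c>4$, it is exponential in $Qn$, and we identify the exponent for Gaussian noise. At $c=4$, again for Gaussian noise, its logarithm is asymptotic to $\frac{\Gamma(1/4)^2}{3\sqrt\pi}\,Q\,n^{1/4}(\log n)^{3/4}$. These time scales persist even if the platform perfectly removes its own influence from its training data.

## 1. Introduction

Housing platforms display an ML price for each home together with a measure of its error. The error is computed by comparing past ML prices with sale prices. When buyers and sellers lean on the ML price, sales land close to it and the reported error falls. The next buyers and sellers then have a reason to lean on it further.

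Malik and Manzoor (2023), henceforth MM, model this loop. Their central result (Proposition 5) says that full reliance is always an equilibrium, and that it is the only one if
$$\frac{\sigma_z^2}{\sigma_e^2}<4-\delta-\frac{\delta Q}{N}. \tag{1}$$
Here $\sigma_z^2$ is the error variance of the algorithm without feedback and $\sigma_e^2$ is that of private valuations. The fraction $\delta$ of private variance survives into sale prices, and $N$ sales per period are divided among $Q$ clusters of similar homes. The result counts the solutions of an equation between population variances. It leaves open where a market goes when (1) fails, and how long it takes to get there.

We answer both questions by following the market period by period. This retains two features that the variance equation averages away. The platform computes its reported error from finitely many sales, so the report is random. In addition, all homes in a cluster carry the same ML price, so averaging their sale prices does not dilute its error.

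We obtain three findings. First, condition (1) is not needed: every finite market locks into full reliance, including those whose variance equation has interior solutions. Second, a threshold does exist, but it governs the duration of partial reliance. It differs from (1) because the drift of home values drops out. For Gaussian noise we find the exact logarithmic asymptotics of the duration at and above this threshold. Third, the true pricing error, which is bounded in MM, diverges. This also removes the condition from their welfare comparison (their Proposition 7).

The main obstacle is that the loop has a restoring force. Heavy reliance makes the ML price stale, and a stale price produces large residuals, which can destroy confidence again. The true error is unbounded, so no fixed level of confidence is a point of no return. We locate the point of no return as a function of the true error and show that the market cannot linger near it.

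## 2. Related Literature

One line of work concerns ML prices in housing. MM is the closest paper, and we take from it the pricing rule, the reliance rule and the payoff criterion. Fu, Jin and Liu (2022) document feedback between Zillow's Zestimate and sales. They find that disturbances fade because the estimated pass-through is below one. We ask whether pass-through stays below one when it responds to reported accuracy. The idea that reliance on public information makes new public information less informative goes back at least to Vives (1993).

A second line studies predictions that alter their own targets (Perdomo et al. 2020). Hardt (2026) analyzes population retraining with exogenous, time-varying feedback weights. For mixture feedback, he shows that an initial error disappears exactly when the product of the weights is zero. Our weights are endogenous, and they approach one so quickly that their tail products are positive. Veprikov, Afanasiev and Khritankov (2024) give conditions under which repeated learning concentrates residuals at zero. Góis et al. (2024) let trust depend on accuracy in games. Cui et al. (2026) describe a regime of mutual lock-in in a model of opinions with adaptive AI influence. Finite samples are also known to collapse the variance of Gaussian models retrained only on their own output (Shumailov et al. 2024). In our market fresh information arrives every period, and the weight it receives is an outcome.

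A third line supplies our methods. Kandori, Mailath and Rob (1993) use rare shocks to select among equilibria. Our reported error behaves like a population with an Allee effect, for which Roth and Schreiber (2014) prove extinction results in exogenous random environments. Here the environment is the true pricing error, which is endogenous and nonstationary. Above the threshold we use the exit-time method of Freidlin and Wentzell (1984), developed for maps by Kifer (1990). At the threshold the noiseless map has a saddle-node. Weak diffusive noise carries a system through such a point in polynomial time (Giacomin and Merle 2015). Our stretched exponential arises because the drift of home values pushes against the passage. The proofs below do not rely on results from these papers.

## 3. Model

We measure prices in units of $\sigma_e$. There are $Q\ge1$ clusters with $n\ge1$ sales each per period, and $N=Qn$. A vector in $\mathbb R^Q$ is identified with the vector in $\mathbb R^N$ that is constant on clusters. A bar denotes cluster averages. The norm $\|\cdot\|$ is the root mean square of the coordinates.

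### 3.1 Market Participants

**Home values.** Cluster values follow the random walk $v_t=v_{t-1}+w_t$, with independent steps $w_t\sim N(0,qI_Q)$. A home sold in cluster $j$ is worth $v_{j,t}+u$. The centered term $u$ represents unpriced features, whose variance MM write as $h(Q)\sigma_v^2$.

**Sale prices.** Participants put weight $\alpha_t$ on the ML price $z_t\in\mathbb R^Q$ and weight $\beta_t=1-\alpha_t$ on private information. In line with MM's Lemma 1, the vector of sale prices is
$$p_t=\alpha_tz_t+\beta_t(v_t+\xi_t).$$
Each entry of $\xi_t\in\mathbb R^N$ is the sum of that home's $u$ and independent centered transaction noise of variance $\delta$. These terms are i.i.d. across sales and periods, and independent of the random walk. Their law is arbitrary unless we say that the noise is Gaussian. In MM's notation, the variances of the entries of $\xi_t$ and $w_t$ are
$$c=\delta+\frac{h(Q)\sigma_v^2}{\sigma_e^2}>0,\qquad q=\frac{\sigma_{rw}^2}{\sigma_e^2}>0 .$$
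Condition (1) then reads $c+q+2\delta/n<4$.

### 3.2 Pricing Algorithm

The platform posts each cluster's latest average sale price and reports its latest out-of-sample mean squared error. Participants weight their two signals by stated precision:
$$z_{t+1}=\bar p_t,\qquad x_{t+1}=\|p_t-z_t\|^2,\qquad \alpha_t=\frac1{1+x_t}. \tag{2}$$
We allow $x_0=\infty$, which represents a launch with no reliance.

Let $e_t=z_t-v_t$ be the true cluster error, and let $d_t=z_t-v_{t-1}$, so that $e_t=d_t-w_t$. Define
$$S_t=\|\xi_t-\bar\xi_t\|^2,\qquad R_t=\|\xi_t-e_t\|^2=S_t+\|\bar\xi_t-e_t\|^2,\qquad f(x,R)=R\Big(\frac{x}{1+x}\Big)^2,$$
with $f(\infty,R)=R$. The function $f$ is nondecreasing in both arguments, and
$$x_{t+1}=f(x_t,R_t),\qquad d_{t+1}=\alpha_te_t+\beta_t\bar\xi_t,\qquad \|z_{t+1}-z_t\|\le\sqrt{x_{t+1}}. \tag{3}$$
The inequality holds because averaging does not increase the norm. Thus $(x_t,d_t)$ is a Markov chain, which we start from a deterministic state. Write $\mathcal F_t$ for the history before $(w_t,\xi_t)$ is drawn.

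The **lock-in time** is
$$T=\inf\{t\ge0:\ x_{t+k}\le 2^{-2^k}\text{ for all }k\ge0\}.$$
A temporary episode of high confidence does not count as lock-in.

## 4. Results

The table summarizes the main statements. Proofs are in the Appendix.

| Result | Content |
|---|---|
| Proposition 1 | Lock-in occurs in every finite market |
| Proposition 2 | The threshold for the lock-in time is $c=4$, for every noise law |
| Proposition 3 | Sharp time scales for Gaussian noise |
| Proposition 4 | True errors diverge and risk-averse sellers lose |
| Proposition 5 | Correcting the training data does not prevent lock-in |

### 4.1 Machine Learning Pricing Errors

We begin with the analogue of MM's fixed points. Call $\alpha\in(0,1)$ a *moment equilibrium* if, with reliance held at $\alpha$, the stationary mean of the reported error equals $1/\alpha-1$.

**Lemma 1.** *With reliance held at $\alpha<1$, each coordinate of $e_t$ has stationary variance $[q+(1-\alpha)^2c/n]/(1-\alpha^2)$. The moment equilibria are the solutions of*
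$$q=1+\frac1\alpha-c(1-\alpha^2)-\frac cn(1-\alpha)^2. \tag{4}$$
*There are at most two, and there is exactly one whenever $q>2$.*

MM obtain the denominator $1-\alpha^2/n$ in place of $1-\alpha^2$, because they average the ML errors within a cluster as though they were independent. Once the shared error is counted, interior fixed points can exist even under (1). Counting fixed points therefore cannot establish lock-in in general.

We look at individual paths instead. Put
$$B=1+2\sqrt c+2\sqrt q,\qquad b_t=\|\xi_t\|+\|w_{t+1}\|,\qquad \mathcal E_s=\{b_{s+k}\le B(k+1)\text{ for all }k\ge0\}.$$
Since $\mathbb Eb_t^2\le B^2/4$, we have $\mathbb P(b_t>By)\le1/(4y^2)$, and hence $\mathbb P(\mathcal E_s)>1/2$. The event $\mathcal E_s$ is independent of $\mathcal F_s$ and $w_s$.

**Lemma 2 (Tipping point).** *Let $m=\|e_s\|$.*

*(i) If $B'\ge1$ and $b_{s+k}\le B'(k+1)$ for all $k\ge0$, then $x_{s+k}\le[x_s(m+6B')^2]^{2^k}$ for all $k\ge0$.*

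*(ii) There is $A=A(c,q)\ge26B$ such that, on $\mathcal E_s$, if $x_s^{-1/2}\le m-A$ then $x_{s+k}\ge1$ for some $0\le k\le\lceil2\log_2m\rceil$.*

For a large true error, the market tips where the product of the reported and true root mean squared errors is about $\sigma_e^2$. Below that point confidence outruns the evidence. Above it the error is exposed, and reliance falls to one half or less.

### 4.2 Feedback Loop Equilibrium

The next lemma converts any route to high confidence into a bound on $T$. Set
$$\kappa=\frac1{162B^2},\qquad G(s)=\mathbb P(S_0\le s,\ \|\xi_0\|\le B).$$
A *route* consists of $\eta\in(0,1]$ and positive numbers $s_0,\dots,s_{L-1}$ such that the recursion $\hat x_0=\infty$, $\hat x_{k+1}=f(\hat x_k,s_k+\eta^2)$ gives $\hat x_L\le\kappa$.

**Lemma 3.** *There is $C_0=C_0(c,q)\ge3$ with the following property. Define the cost of a route as*
$$J=\sum_{k<L}\Big[Q\log\frac{C_0}\eta+\log\frac1{G(s_k)}\Big].$$
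*For every $\gamma>0$ and every initial state with $\|d_0\|\le D$,*
$$\mathbb ET\le C\exp((1+\gamma)J),$$
*where $C$ depends only on $\gamma,c,q,D$.*

**Proposition 1 (Unconditional lock-in).** *For all $c,q>0$, all $Q,n\ge1$, every noise law and every initial state, $\mathbb ET<\infty$. Almost surely,*
$$1-\alpha_{T+k}\le2^{-2^k}\quad(k\ge0),\qquad \sum_{t\ge T}\|z_{t+1}-z_t\|<1 .$$
*In particular, reliance tends to one, the reported error tends to zero, and the ML price converges to a finite limit.*

After lock-in, all future revisions of the ML price add up to less than one standard deviation of a private valuation. Home values meanwhile continue to move.

### 4.3 Time to Lock-In

Throughout this subsection $\alpha_0=0$ and $\|d_0\|\le D$. We hold $D$, $q$ and the noise law (hence $c$) fixed.

**Proposition 2 (Threshold).** *For every noise law, the following hold with positive constants $C,\gamma$ that do not depend on $Q$ or $n$.*

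*(a) If $c<4$, then $\mathbb ET\le\exp(CQ)$.*

*(b) If $c>4$, then $\mathbb ET\ge\exp(\gamma Qn)$.*

For Gaussian noise we can be more precise. When $c>4$, the map $f(\cdot,c)$ has two positive fixed points $x_-<1<x_+$, the roots of $(1+x)^2=cx$. Put $I(W)=(W-1-\log W)/2$ and
$$V(c)=\inf\sum_{k<L}I(W_k). \tag{5}$$
The infimum is over finite sequences $W_k\in(0,1]$ for which the orbit $\hat x_0=x_+$, $\hat x_{k+1}=f(\hat x_k,cW_k)$ satisfies $\hat x_L<x_-$.

**Proposition 3 (Sharp time scales).** *Let the noise be Gaussian and let $n\to\infty$, with $Q$ fixed or varying arbitrarily with $n$.*

*(a) If $c<4<c+q$, then $\log\mathbb ET$ lies between two positive multiples of $Q$.*

*(b) If $c>4$, then $\log\mathbb ET\sim V(c)\,N$, and $0<I(4/c)\le V(c)\le I(x_+^{-2})$.*

*(c) If $c=4$, then*
$$\log\mathbb ET\sim K\,Q\,n^{1/4}(\log n)^{3/4},\qquad K=\frac{\Gamma(1/4)^2}{3\sqrt\pi}\approx2.472 .$$

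*In (b) and (c), $\log T$ satisfies the same asymptotics in probability.*

The limit $n\to\infty$ is the regime $Q\ll N$ in which MM work.

**Intuition.** The reported error can fall through $x=1$ only in a period with $R_t<4$. The within-cluster part of $R_t$ averages $N$ sales and stays close to $c$. The remainder depends on only $Q$ cluster errors, so it can be small by chance however large $n$ is. For $c<4$, a short run of small cluster errors suffices. For $c>4$, the whole cross-section of sales must be atypical. At $c=4$ both kinds of luck are needed. A slow passage requires many periods of small cluster errors, while a fast one requires more atypical sales. Balancing the two costs gives (c).

**Example.** In MM's numerical example, the reported error without feedback is $4\sigma_e^2$, and their iteration settles at $\alpha=1/2$. Those parameters give $c+q\le4$, so $c<4$ for any positive drift. For fixed $Q$, that market locks in within an expected time that stays bounded however many sales are observed.

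### 4.4 Payoffs

MM evaluate a seller with risk aversion $a\ge0$ by mean payoff minus $a/2$ standard deviations. We adopt their expressions for the two moments (their Lemmas 2 and 3) and average them over the market's history. For a home in cluster $j$ this gives
$$\Pi_t=\mu-\Gamma_0\,\mathbb E\beta_t-\frac a2\Big(\Omega_0\,\mathbb E\beta_t^2+\mathbb E[\alpha_t^2(e_{j,t}-u)^2]\Big)^{1/2}.$$
Here $\mu$ is the mean offer and $\Gamma_0,\Omega_0>0$ are their constants $\Gamma(\kappa),\Omega(\kappa)$, which depend on the cost of staying on the market. Without ML the payoff is $\Pi^0=\mu-\Gamma_0-\frac a2\sqrt{\Omega_0}$.

**Proposition 4.** *In the setting of Proposition 1, the mean squared errors of the ML price and of the sale price, relative to the home's value, are both asymptotic to $qt$. For every $a>0$,*
$$\Pi_t-\Pi^0\sim-\tfrac a2\sqrt{qt}.$$

MM's condition for a loss at full reliance is $\sigma_z^2/\sigma_e^2>(\sqrt{\Omega_0}+2\Gamma_0/a)^2-\delta/n$, which fails for mildly risk-averse sellers. Under the same criterion, Proposition 4 shows that any positive risk aversion eventually produces a loss. Risk-neutral sellers still gain $\Gamma_0$ in the limit.

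## 5. Exogenous Factors

**Data and model capacity $(n,Q)$.** Below the threshold, more sales per cluster cannot postpone lock-in beyond a fixed bound. Above it they postpone lock-in exponentially. A richer model has two opposing effects. It lowers $h(Q)$ and may carry $c$ below four. It also creates more clusters, whose errors must be small at the same time (Proposition 3(a)).

**Market drift $(q)$.** Drift appears neither in the threshold nor in the constants $V(c)$ and $K$. It does set the rate at which errors accumulate after lock-in.

**Homeowner accuracy $(\sigma_e)$.** With MM's value $\delta=1/6$, the threshold is $h(Q)\sigma_v^2=\frac{23}6\sigma_e^2$. Partial reliance lasts exponentially long in $N$ when the standard deviation of unpriced features is more than about twice that of private valuations.

## 6. Discussion

**Correcting the feedback.** A platform that knows $\alpha_t$ can remove its own influence from the training data. Alternatively, as MM suggest, it can hide some ML prices.

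**Proposition 5.** *(a) Suppose $\alpha_0<1$ and the training rule in (2) is replaced by $z_{t+1}=(\bar p_t-\alpha_tz_t)/\beta_t$. Then $\mathbb E\|e_t\|^2=q+c/n$ for $t\ge1$. Nevertheless $\mathbb ET<\infty$, and Propositions 2 and 3 hold as stated.*

*(b) Suppose instead that one of the $N$ sales in each period takes place with zero reliance. Then $T=\infty$ almost surely.*

Clean training labels keep the true error bounded, but the reported error still collapses. The cause of lock-in is evaluation on anchored sales.

**Scope.** Our results concern the process (2), in which all participants take the reported error at face value and the platform uses a one-period evaluation window. We do not treat longer windows or strategic platforms. When $c+q\le4$ and $Q\to\infty$, we have only the upper bound of Proposition 2(a). In a large market the lock-in time can exceed any practical horizon, so Proposition 1 should be read together with Propositions 2 and 3.

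## 7. Conclusion

When reliance follows an error measured on anchored sales, a finite housing market reaches full reliance whatever the initial quality of the algorithm. Partial reliance is a transient phase whose length changes sharply at $c=4$. After it ends, the platform reports vanishing error while its true error grows without bound. Preventing this false confidence requires attention to how the algorithm is evaluated as well as how it is trained.

## Appendix: Proofs

### A.1 Proofs of the Lemmas

**Lemma 1.** At constant reliance, $e_{t+1}=\alpha e_t+(1-\alpha)\bar\xi_t-w_{t+1}$, which gives the stationary variance. The equilibrium condition is
$$\frac{1-\alpha}\alpha=(1-\alpha)^2\Big(c+\frac{q+(1-\alpha)^2c/n}{1-\alpha^2}\Big),$$
and this rearranges to (4). The right side of (4) has second derivative $2\alpha^{-3}+2c-2c/n>0$. It tends to $\infty$ at $0$ and equals $2$ at $1$. The count follows. ∎

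**Lemma 2.** Take $s=0$. We use $\sum_{i\ge0}2^{-i-1}=1$ and $\sum_{i\ge0}2^{-i-1}(i+1)^2=6$.

(i) We may assume $0<x_0<\infty$. By (3), $\|e_{k+1}\|\le\|e_k\|+b_k$. Hence
$$\sqrt{R_k}\le m+\sum_{i\le k}b_i\le m+B'(k+1)^2.$$
Iterating $x_{k+1}\le x_k^2R_k$ and applying Jensen's inequality gives
$$2^{-k}\log x_k\le\log x_0+2\sum_{i\ge0}2^{-i-1}\log\big(m+B'(i+1)^2\big)\le\log x_0+2\log(m+6B').$$

(ii) Let $H=\lceil2\log_2m\rceil$. Choose $A\ge26B$ so large that $2BH^2\le m/2$ whenever $m\ge A$. The hypothesis implies $m\ge A$.

Suppose that $x_k<1$ for all $k\le H$. By (3), each revision of $z$ up to time $H$ has norm below one. So for $k<H$,
$$a_k:=\alpha_k\sqrt{R_k}=\sqrt{R_k}-\sqrt{x_{k+1}}\ge m-(k+1)-\sum_{i\le k}b_i\ge m-2B(k+1)^2 .$$
Since $\log(1-y)\ge-2y$ on $[0,1/2]$, we get $\log a_k\ge\log m-4B(k+1)^2/m$. Also $x_{k+1}=x_k^2a_k^2$ and $\log x_0\ge-2\log m+2A/m$. Therefore
$$2^{-H}\log x_H\ge\log x_0+2(1-2^{-H})\log m-\frac{48B}m\ge\frac{2A-48B-2}m>0,$$
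which contradicts $x_H<1$. ∎

**Lemma 3.** In Steps 1–3, the constant $C$ depends only on $c,q$ and may change between occurrences. For $\|y\|\le4A$ and $0<\eta\le1$,
$$\mathbb P(\|w_t-y\|\le\eta)\ge\prod_{j\le Q}\frac{2\eta}{\sqrt{2\pi q}}\exp\Big(-\frac{y_j^2+1}q\Big)\ge(\eta/C)^Q. \tag{6}$$

*Step 1: following the route.* Suppose $\|d_0\|\le3B$. In each period $k<L$, require
$$S_k\le s_k,\qquad\|\xi_k\|\le B,\qquad\|w_k-(d_k-\bar\xi_k)\|\le\eta .$$
When $\|d_k\|\le3B$, conditioning on $\xi_k$ and using (6) shows that this has conditional probability at least $G(s_k)(\eta/C)^Q$. The last requirement says $\|e_k-\bar\xi_k\|\le\eta$. Thus $R_k\le s_k+\eta^2$ and $\|d_{k+1}\|\le B+\eta\le2B$. By monotonicity, $x_L\le\kappa$.

Require also $\|w_L\|\le B$ and $\mathcal E_L$. Then $x_L(\|e_L\|+6B)^2\le81B^2\kappa=1/2$, and Lemma 2(i) gives $T\le L$. Hence
$$\mathbb P(T\le L)\ge\tfrac14\prod_{k<L}G(s_k)(\eta/C)^Q .$$

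*Step 2: low reliance resets the error.* Suppose $x_0\ge1$, with $d_0$ arbitrary. With probability at least $1/2$, both $\|\xi_0\|\le B$ and $\|w_1\|+\|\xi_1\|\le B$. In that case $\|d_1\|\le\sqrt{R_0}+B$ and $x_1\ge R_0/4$, so
$$\|d_2\|\le\alpha_1\|d_1\|+B\le\frac{\sqrt{R_0}+B}{1+R_0/4}+B\le3B .$$

*Step 3: leaving the tipping point.* Let $x_0$ be arbitrary and $\|d_0\|\le M$, where $M\ge2$. Write $d_0=\|d_0\|\omega$ with $\|\omega\|=1$. Choose $i\in\{0,1\}$ so that $\|d_0\|+4iA$ is at distance at least $2A$ from $x_0^{-1/2}\in[0,\infty]$. By (6), the event
$$\{\|w_0+4iA\omega\|\le1\}\cap\mathcal E_0$$
has probability at least $C^{-Q}$. On it, $m=\|e_0\|$ is within one of $\|d_0\|+4iA$. So $m\le M+5A$, and one of two cases holds, determined by the initial state.

- If $x_0^{-1/2}\ge m+A$, then $x_0(m+6B)^2\le\exp(-2B/(m+7B))$. Lemma 2(i) gives $T\le\lceil\log_2(m+7B)\rceil$.
- If $x_0^{-1/2}\le m-A$, then Lemma 2(ii) shows that the stopping time $\inf\{k:x_k\ge1\}$ is at most $C\log M$.

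In the second case, this stopping time is at most $C\log M$ with probability at least $C^{-Q}$. Apply the strong Markov property there, followed by Steps 2 and 1. In both cases, for $C_0$ large enough,
$$\mathbb P(T\le L+C\log M)\ge\exp(-J). \tag{7}$$

*Step 4: repeated attempts.* Since $T$ is not a stopping time, we compare it with a hitting time. Fix $t\ge2$. By a union bound, outside an event of probability at most $(t+3)/(4t^4)\le t^{-3}$, we have
$$\|w_0\|\le Bt^2,\qquad b_s\le Bt^2\big(1+(s-t)_+\big)\quad\text{for all }s\ge0.$$
When these hold, $\|d_s\|$ and $\|e_s\|$ are at most $M:=D+2Bt^3$ for all $s\le t$. Lemma 2(i) with $B'=Bt^2$ then shows that $T\le t$ if $x_s\le\zeta:=\frac12(M+6Bt^2)^{-2}$ for some $s\le t$.

By (7) and the definition of $T$, from any state with $\|d\|\le M$ the reported error reaches $[0,\zeta]$ within $\ell=L+\lceil C'\log t\rceil$ periods with probability at least $\exp(-J)$. Here $C'$ depends only on $c,q,D$. The Markov property at multiples of $\ell$ gives
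$$\mathbb P(T>t)\le t^{-3}+\exp\big(-\lfloor t/\ell\rfloor\exp(-J)\big).$$
For any $\rho\in(0,1)$ we have $\ell\le C_\rho Lt^\rho$. Summing over $t$ yields $\mathbb ET\le C_\rho'(L\exp J)^{1/(1-\rho)}$. Since $L\le J$, taking $\rho$ small proves the lemma. ∎

### A.2 Proofs of the Propositions

**Proposition 1.** Use the route $L=1$, $s_0=\eta^2=\kappa/2$. The support of the noise law contains a point $y$ with $|y|\le\sqrt c$. With positive probability, all $N$ entries of $\xi_0$ lie within $\sqrt{s_0}$ of $y$. In that case $S_0\le s_0$ and $\|\xi_0\|\le B$. Thus $G(s_0)>0$, and Lemma 3 gives $\mathbb ET<\infty$. The remaining claims follow from $\beta_t\le x_t$, the inequality in (3), and $\sum_{k\ge0}2^{-2^k}<1$. ∎

**Proposition 2.** (a) Take $s_k=s=(c+4)/2$ and $\eta^2=(4-c)/4$, so that $R:=s+\eta^2<4$. Since $f(x,R)\le\min(R,Rx/4)$, this is a route for some $L$ depending only on $c,q$. Since $S_0\le\|\xi_0\|^2$, Markov's inequality gives $G(s)\ge1-c/\min(s,B^2)>0$. Hence $J\le CQ$, and Lemma 3 applies.

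(b) If $x_t\ge1$ and $R_t\ge4$, then $x_{t+1}\ge1$. On the other hand $x_T\le1/2$. Comparison with a geometric random variable gives
$$\mathbb P(R_t<4\mid\mathcal F_t)\le r\ \text{ for all }t\quad\Longrightarrow\quad\mathbb ET\ge1/r. \tag{8}$$
Let a prime denote clipping to $[-M,M]$, with $M$ so large that the clipped noise has variance $c'>4$. Clipping is 1-Lipschitz, so $R_t\ge\|\xi_t'-e_t'\|^2$. Given $\mathcal F_t$ and $w_t$, the right side is an average of $N$ independent variables in $[0,4M^2]$, each with mean at least $c'$. By Hoeffding's inequality, (8) applies with $r=\exp(-N(c'-4)^2/(8M^4))$. ∎

**Proposition 3.** We first record three Gaussian estimates. For $X\sim N(m,\sigma^2)$ and $s\ge0$,
$$\mathbb E\exp(-sX^2)=(1+2s\sigma^2)^{-1/2}\exp\big(-sm^2/(1+2s\sigma^2)\big).$$
Integrating over $\xi_t$ and then over $w_t$ gives, for $\theta\ge0$,
$$\mathbb E[\exp(-\theta NR_t/c)\mid\mathcal F_t]\le(1+2\theta)^{-N/2}\Big(1+\frac{2n\theta q}{c(1+2\theta)}\Big)^{-Q/2}. \tag{9}$$
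Dropping the last factor and taking $1+2\theta=1/W$ in the Chernoff bound gives
$$\mathbb P(R_t\le cW\mid\mathcal F_t)\le\exp(-NI(W)),\qquad0<W\le1. \tag{10}$$
Finally, by Stirling's formula, the density of $\|\xi_0\|^2/c\sim\chi_N^2/N$ at $y\in(0,1]$ is at least $C^{-1}\sqrt N\exp(-NI(y))$. Integrating over an interval of length $N^{-1/2}$ gives
$$G(cW)\ge C^{-1}\exp\big(-NI(W-N^{-1/2})\big),\qquad N^{-1/2}<W\le1. \tag{11}$$
We also use $\theta-\frac12\log(1+2\theta)\le\theta^2$.

***Part (a).*** The upper bound is Proposition 2(a). Taking $\theta=\vartheta/n$ in (9) gives
$$\frac1Q\log\mathbb P(R_t<4\mid\mathcal F_t)\le\frac{4\vartheta}c-\vartheta+\vartheta^2-\frac12\log\Big(1+\frac{2\vartheta q}{c(1+2\vartheta)}\Big).$$
The right side vanishes at $\vartheta=0$, where its derivative is $(4-c-q)/c<0$. Fix a small $\vartheta>0$ and apply (8).

***Part (b), bounds on $V$.*** Any orbit admissible in (5) crosses $1$ downward, which requires some $W_k<4/c$. A single step with $W_0<x_-/x_+=x_+^{-2}$ is admissible. These facts give the two bounds on $V=V(c)$.

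***Part (b), upper bound.*** Take an admissible sequence of cost at most $V+\gamma$. With $W=1$, the orbit from $\infty$ decreases to $x_+$, and any orbit starting below $x_-$ decreases to $0$. By continuity, padding the sequence at both ends with finitely many ones produces an orbit from $\infty$ to below $\kappa/2$ at the same cost.

Then $s_k=cW_k$, with a small fixed $\eta$, is a route. By (11), its cost satisfies $J\le N(V+\gamma+o(1))+O(Q)$. Since $Q=o(N)$ and $\gamma$ is arbitrary, Lemma 3 gives $\limsup N^{-1}\log\mathbb ET\le V$.

***Part (b), lower bound.*** Put $W_t=\min(R_t/c,1)$, $F(u)=\log f(\exp u,c)$ and $u_\pm=\log x_\pm$. Define
$$u_0=u_+,\qquad u_{t+1}=F(u_t)+\log W_t.$$
Then $u_t\le\min(u_+,\log x_t)$. Note that $0<F'<2$, and that $F(u)>u$ on $(u_-,u_+)$.

Fix $\gamma\in(0,V)$. Choose $0<\rho<(u_+-u_-)/2$ with $2I(\exp(-3\rho))\le\gamma$. Let $\Delta>0$ be the minimum of $F(u)-u$ on $[u_-+\rho,u_+-\rho]$. Choose an integer $L$ with $L\Delta/2\ge u_+-u_-$ and $L\,I(\exp(-\Delta/2))\ge V$.

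Let $t_2$ be the first time that $u_t\le u_-+\rho$, and let $t_1$ be the last earlier time that $u_t\ge u_+-\rho$. We claim that some block of $L$ consecutive periods starting before $t_2$ has $\sum I(W_t)\ge V-\gamma$.

- Suppose $t_2-t_1\le L$. To the sequence $W_{t_1},\dots,W_{t_2-1}$, prepend $\exp(u_{t_1}-u_+)$ and append $\exp(-3\rho)$. The result is admissible in (5), and the added cost is at most $\gamma$.
- Suppose $t_2-t_1>L$. The periods $t_1+1,\dots,t_1+L$ all begin in $[u_-+\rho,u_+-\rho]$. Over them, $\sum\log W_t\le u_+-u_--L\Delta\le-L\Delta/2$. The function $s\mapsto I(\exp(-s))$ is convex and increasing on $[0,\infty)$, so their cost is at least $V$.

This proves the claim. By (10), $\mathbb E[\exp(\lambda NI(W_t))\mid\mathcal F_t]\le1/(1-\lambda)$ for $\lambda\in(0,1)$. A union bound over blocks gives
$$\mathbb P(t_2\le t)\le t(1-\lambda)^{-L}\exp(-\lambda N(V-\gamma)).$$
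Also $t_2\le T+k_0$, where $k_0$ is a constant with $2^{-2^{k_0}}\le x_-$. Since $\gamma$ and $\lambda$ are arbitrary, $\mathbb P(\log T\le V'N)\to0$ for every $V'<V$. Together with the upper bound and Markov's inequality, this proves both forms of (b).

***Part (c), notation.*** Put $\epsilon=\sqrt{(\log n)/n}$. Then
$$N\epsilon^2=Q\log n\to\infty,\qquad N\epsilon^{3/2}=Qn^{1/4}(\log n)^{3/4}.$$
Let $\phi(y)=(\sqrt{y^4+16}-y^2)/8\in(0,1/2]$, the positive root of
$$\phi^2+\phi\,y^2/4=1/4. \tag{12}$$
Integrating over the levels $r$ of $\phi$ and substituting $s=4r^2$ gives
$$\int_{\mathbb R}\phi=2\int_0^{1/2}\sqrt{\frac{1-4r^2}r}\,dr=\frac1{\sqrt2}\int_0^1s^{-3/4}(1-s)^{1/2}\,ds=K .$$
Fix $Y\ge1$. The terms $o(1)$ below are uniform in $Q$ and in $|y|\le Y$.

***Part (c), upper bound.*** Take $\eta^2=\epsilon/\log n$. Build a route recursively by
$$s_k+\eta^2=4\exp(-2\epsilon\phi(y_k)),\qquad u_k=\log\hat x_k,\qquad y_k=u_k/\sqrt\epsilon,$$
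with $\phi(\infty)=0$. Then $u_1=\log4$ and
$$u_{k+1}=u_k-2\log\cosh(u_k/2)-2\epsilon\phi(y_k)\qquad(k\ge1).$$
The sequence decreases past $\log\kappa$ in finitely many steps, and we stop when it does.

We have $s_k/4=1-2\epsilon\phi(y_k)+o(\epsilon)$, $N^{-1/2}=o(\epsilon)$ and $I(1-s)=s^2/4+O(s^3)$. Also $Q\log(C_0/\eta)=N\epsilon^2(1/4+o(1))$. By (11), the cost of step $k$ is therefore at most
$$N\epsilon^2\big(\phi(y_k)^2+1/4+o(1)\big), \tag{13}$$
uniformly over all $k$.

If $|y_k|\le Y$, then
$$y_k-y_{k+1}=\sqrt\epsilon\,\big(y_k^2/4+2\phi(y_k)+o(1)\big),$$
where $y^2/4+2\phi(y)\ge1$. By (12), $\phi^2+1/4=\phi\cdot(y^2/4+2\phi)$. So (13) equals $N\epsilon^{3/2}(\phi(y_k)+o(1))(y_k-y_{k+1})$. These costs form a Riemann sum, with total at most $N\epsilon^{3/2}(K+o(1))$.

Each remaining step costs at most $N\epsilon^2$. On $[\log\kappa,\log4]$ a step lowers $u$ by at least $u^2/C$, so at most $C'/\rho$ steps start in a shell $\rho\le|u|\le2\rho$. Summing over $\rho=2^iY\sqrt\epsilon$, $i\ge0$, bounds the number of remaining steps by $1+2C'/(Y\sqrt\epsilon)$, with $C'$ independent of $Y$. Hence
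$$J\le N\epsilon^{3/2}\big(K+2C'/Y+o(1)\big).$$
Applying Lemma 3 and letting $Y\to\infty$ gives $\limsup\log\mathbb ET/(N\epsilon^{3/2})\le K$.

***Part (c), lower bound.*** Now write $W_t=R_t/4$, $g(x)=f(x,4)$ and $y(x)=(x-1)/\sqrt\epsilon$. Then $x_{t+1}=g(x_t)W_t$. In the *strip* $|y(x)|\le Y$,
$$x-g(x)=\frac{x(x-1)^2}{(1+x)^2}=\epsilon\big(y(x)^2/4+o(1)\big). \tag{14}$$
Call period $t$ a *jump* if $W_t<1-\epsilon^{2/3}$. By (10) and $I(1-s)\ge s^2/4$, a jump has probability at most $\exp(-N\epsilon^{4/3}/4)$.

Put $\tilde W_t=\min(W_t,1+\epsilon^{2/3})$. Let $r$ range over a compact subset of $(0,\infty)$, and take $\theta=\epsilon r$ in (9). Since $n\epsilon/\sqrt n\to\infty$, the last factor of (9) is eventually at most $n^{-Q/4}=\exp(-N\epsilon^2/4)$. Therefore, for large $n$,
$$\begin{aligned}\mathbb E[\exp(N\epsilon r(1-\tilde W_t))\mid\mathcal F_t]&\le\exp\big(N\epsilon^2(r^2-\tfrac14)\big)+\exp(-Nr\epsilon^{5/3})\\&\le2\exp\big(N\epsilon^2(r^2-\tfrac14)\big).\end{aligned} \tag{15}$$

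Fix $\lambda\in(0,1)$ and define the decreasing function
$$\Phi(x)=\lambda N\epsilon^{3/2}\int_{y(x)}^\infty\phi .$$
Suppose that $x_t=x$ is in the strip and that $t$ is not a jump. Write $y=y(x)$. Then $|g(x)\tilde W_t-x|=O(\epsilon^{2/3})=o(\sqrt\epsilon)$. Monotonicity, the mean value theorem and (14) give
$$\Phi(x_{t+1})-\Phi(x)\le\Phi(g(x)\tilde W_t)-\Phi(x)=N\epsilon^2\big(\lambda\phi(y)y^2/4+o(1)\big)+N\epsilon r^*(1-\tilde W_t).$$
Here the random coefficient $r^*$ lies between two numbers $r_\pm=\lambda\phi(y)\pm o(1)$ that are determined by $x$ and $n$.

Bound $\exp(N\epsilon r^*(1-\tilde W_t))$ by the sum of its values at $r_-$ and $r_+$, and apply (15). By (12), $\lambda\phi y^2/4+\lambda^2\phi^2\le\lambda/4$. Hence, for large $n$,
$$\mathbb E\big[\exp(\Phi(x_{t+1})-\Phi(x_t))\,\mathbf 1\{t\text{ is not a jump}\}\mid\mathcal F_t\big]\le4\exp\Big(N\epsilon^2\Big(\frac{\lambda-1}4+o(1)\Big)\Big)\le1 .$$
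So $\exp\Phi(x_t)$, set to zero upon a jump and stopped on leaving the strip, is a nonnegative supermartingale. By optional stopping, from any state with $y(x)\in[Y-1,Y]$, the probability of leaving through the bottom of the strip without a jump is at most
$$\exp\Big(-\lambda N\epsilon^{3/2}\int_{-Y}^{Y-1}\phi\Big).$$

The chain starts above the strip, and $T\le t$ forces it below the strip by time $t$. If there is no jump, its last entry from above before that exit lands at a point
$$x\ge g(1+Y\sqrt\epsilon)(1-\epsilon^{2/3})\ge1+(Y-1)\sqrt\epsilon .$$
A union bound over jump times and entry times gives
$$\mathbb P(T\le t)\le t\exp(-N\epsilon^{4/3}/4)+t\exp\Big(-\lambda N\epsilon^{3/2}\int_{-Y}^{Y-1}\phi\Big).$$
Now $\epsilon^{4/3}/\epsilon^{3/2}\to\infty$, and $\lambda$ and $Y$ are arbitrary. So $\mathbb P(\log T\le K'N\epsilon^{3/2})\to0$ for every $K'<K$. Together with the upper bound and Markov's inequality, this proves both forms of (c). ∎

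**Proposition 4.** By Proposition 1, $z_t$ converges and $\alpha_t\to1$ almost surely. Hence $\alpha_te_{j,t}/\sqrt t$ converges in law to $N(0,q)$, and $\liminf\mathbb E[\alpha_t^2e_{j,t}^2]/t\ge q$.

In the other direction, (3) and independence give
$$\mathbb Ee_{j,t+1}^2\le\mathbb Ee_{j,t}^2+(c/n)\,\mathbb E\beta_t^2+q,$$
and $\mathbb E\beta_t^2\to0$ by bounded convergence. So $\mathbb Ee_{j,t}^2$ and $\mathbb E[\alpha_t^2e_{j,t}^2]$ are both asymptotic to $qt$.

The errors of the ML price and the sale price differ from $e_{j,t}$ and $\alpha_te_{j,t}$, respectively, by terms bounded in $L^2$. The same holds for the difference between $\alpha_t(e_{j,t}-u)$ and $\alpha_te_{j,t}$. All the claims follow. ∎

**Proposition 5.** (a) Since $w_t$ has a density, $R_t>0$ almost surely. So $\beta_t>0$ for all $t$, and the rule is well defined. It gives $d_{t+1}=\bar\xi_t$, and hence the stated true error.

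Lemma 2(i) uses the training rule only through $\|e_{t+1}\|\le\|e_t\|+b_t$, which still holds. In the proof of Lemma 3, Steps 1 and 4 are unchanged. Steps 2 and 3 are replaced by the observation that $\|d_1\|\le B$ with probability at least $3/4$ from every state. Thus Lemma 3 holds, and with it all the upper bounds on $\mathbb ET$. The lower bounds use the training rule only through the fact that $d_t$ is $\mathcal F_t$-measurable.

(b) Let $X_t$ be the residual of the unanchored sale, so that $x_{t+1}\ge X_t^2/N$. Given $\mathcal F_t$ and $\xi_t$, the variable $X_t$ is Gaussian with variance $q$. Its density is at most $(2\pi q)^{-1/2}$, so $\mathbb P(X_t^2\ge q/4\mid\mathcal F_t)\ge1/2$. By the conditional Borel–Cantelli lemma, $x_t\ge q/(4N)$ infinitely often, almost surely. ∎
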